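# Ultimate Error Bounds for Second-Order-Surface Adaptive Sliding Mode Control of Spacecraft Formations: A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper re-examines the main boundedness theorems of Lee, Cho and Oliveira (2026a). They concern a spacecraft tracking loop made of a sliding mode disturbance observer (SMDO) and an adaptive sliding mode controller (ASMC), in continuous time and with exactly evaluated surfaces. They assert ultimate error bounds that depend on the design parameters alone.

**These theorems are false as stated, so no proof at full strength exists.** For every choice of design parameters, some bounded disturbance satisfies all the hypotheses and drives the ultimate tracking error above any given level.

A corrected statement is proved from one scalar comparison lemma. For disturbances with bounded derivative, it gives every asserted bound with the original constants, provided that each layer either has a gain margin at least as large as its forcing or uses the positive part of its gain law. The second option requires no knowledge of the disturbance bound. The original input-rate hypotheses become conclusions. For the unmodified observer, the exact worst-case radius of the second-order surface is also determined.

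**Keywords:** Spacecraft formation flying; Adaptive sliding mode control; Disturbance observer; Ultimate boundedness; Counterexample

## 1. Introduction

A chaser spacecraft on a projected circular orbit (PCO) needs no thrust under the model of Clohessy and Wiltshire (1960), but it needs feedback once disturbances act. Boundary-layer sliding mode control provides such feedback with a continuous input. When the gain dominates the disturbance, the layer width determines the ultimate tracking error (Slotine, 1984; Bessa, 2008).

Adaptive gains are used when the disturbance bound is unknown. Ilchmann and Ryan (1994) obtained a prescribed asymptotic accuracy with a gain that never decreases; see Berger et al. (2023, Section 1.1.2) for an exposition. Plestan et al. (2010) let the gain decrease inside the layer and obtained a larger region that depends on the uncertainty. Liao et al. (2018) bounded a related gain by adding it to the modulus of the sliding variable, and estimated the overshoot from a worst-case response with zero initial gain. Cho et al. (2020) developed a continuous adaptive controller for formation flight.

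Lee et al. (2026a) applied the gain law of Cho et al. to two second-order surfaces. Their Theorems 1 and 2 state that both surfaces ultimately lie in their prescribed layers, and derive tracking-error bounds from this. The proof shows that a function of the surface and the gain decreases outside the layer. Inside the layer, however, the gain can decay and that function can grow again, so the argument does not exclude endless excursions.

A revision of their preprint (Lee et al., 2026b) uses a filtered surface and announces boundedness, repeated returns to the layer, and ultimate tracking bounds. Its stability section was not available for this work. No priority over it is claimed for the elementary estimate in Lemma 2(a), which is the standard boundary-layer estimate. All comparisons below refer to the July 2026 version.

This paper makes three contributions.

- **A short proof of the corrected theorems.** One scalar lemma replaces the gain-bound lemma, the two Lyapunov arguments and the convolution estimate of the original. The original constants are recovered under a margin condition, or for arbitrary margins after a one-sided change of the gain law in the manner of Ilchmann and Ryan (1994).
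- **A counterexample for every choice of design parameters.** It refutes all the asserted observer bounds and both bounds on the actual tracking error.
- **The optimal radius of the second-order observer surface.** It gives a necessary and sufficient condition for the asserted observer bounds to hold for all disturbances with a given rate bound.

Sections 2 and 3 describe the closed loop and the bounds in question. Section 4 contains the short proof. Section 5 gives the counterexample and the optimal radius, Section 6 evaluates the conditions for the published parameters, and Section 7 concludes. Surrogate derivatives, sampling and measurement noise are not treated.

## 2. System Modeling and Nominal Trajectory

Let $n>0$ be the mean motion of the target and $q\in\mathbb R^3$ the relative position. The nominal acceleration is $a=A_1q+A_2\dot q$, where

$$
A_1=\begin{bmatrix}3n^2&0&0\\0&0&0\\0&0&-n^2\end{bmatrix},\qquad
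A_2=\begin{bmatrix}0&2n&0\\-2n&0&0\\0&0&0\end{bmatrix}.
$$

The same expression evaluated on the auxiliary state $\hat q$ and on the reference $q_n$ is written $\hat a$ and $a_n$. The three trajectories obey

$$
\ddot q=a+u_r+u_a+u_s+d,\qquad
\ddot{\hat q}=\hat a+u_r+u_a,\qquad
\ddot q_n=a_n+u_r. \tag{1}
$$

Here $u_r$ is the feedforward input, $u_a$ the ASMC input and $u_s$ the SMDO input. The signal $d(t)$ is the effective disturbance, including any cancellation residual.

The reference is continuously differentiable and is smooth on the transfer interval $[0,t_f]$. Afterwards it is the PCO of radius $\rho$,

$$
q_n=\rho\left(\tfrac12\sin\vartheta,\ \cos\vartheta,\ \sin\vartheta\right)^{\top},\qquad \vartheta=nt+\phi_0,
$$

on which $u_r=0$ and $a_n=-n^2q_n$. Thus $a_n$ is continuous, $\dot a_n$ is bounded and piecewise continuous, and

$$
\|\dot a_n\|=n^3\rho\sqrt{1+\tfrac14\cos^2\vartheta}\ \le\ \Gamma_a:=\tfrac{\sqrt5}{2}\,n^3\rho\qquad(t>t_f). \tag{2}
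$$

The errors are $\tilde q=q-\hat q$, $\hat e=\hat q-q_n$ and $e=q-q_n=\tilde q+\hat e$. The norm $\|\cdot\|$ is Euclidean, and upper limits are taken as $t\to\infty$. The vector $\operatorname{sig}^\nu(z)$ has components $\operatorname{sgn}(z_i)|z_i|^\nu$.

## 3. SMDO–ASMC Control Laws Based on Second-Order Surfaces

The laws below are those of Lee et al. (2026a), in lighter notation. All design parameters are positive, and $\nu_s,\nu_a\in(0,1)$.

### 3.1 Observer and Tracking Layers

The observer layer is

$$
\begin{aligned}
s_1&=\dot{\tilde q}+\lambda_1\tilde q,\qquad s_2=\dot s_1+\lambda_2\operatorname{sig}^{\nu_s}(s_1),\\
u_s&=-(a-\hat a)-\lambda_1\dot{\tilde q}-\lambda_2\operatorname{sig}^{\nu_s}(s_1)+v_s,\\
\dot v_s&=-\frac{L+L^*}{\epsilon}s_2,\qquad
\dot L=\eta\left[\Big(\frac{\|s_2\|}{\epsilon}-1\Big)L+\frac{L^*}{\epsilon}\|s_2\|\right].
\end{aligned}\tag{3}
$$

The tracking layer is

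$$
\begin{aligned}
\sigma_1&=\dot{\hat e}+C_1\hat e,\qquad \sigma_2=\dot\sigma_1+C_2\operatorname{sig}^{\nu_a}(\sigma_1),\\
u_a&=-\hat a-C_1\dot{\hat e}-C_2\operatorname{sig}^{\nu_a}(\sigma_1)+v_a,\\
\dot v_a&=-\frac{K+K^*}{\delta}\sigma_2,\qquad
\dot K=\gamma\left[\Big(\frac{\|\sigma_2\|}{\delta}-1\Big)K+\frac{K^*}{\delta}\|\sigma_2\|\right].
\end{aligned}\tag{4}
$$

Substituting the inputs into (1) gives

$$
s_2=d+v_s,\qquad \sigma_2=-a_n+v_a. \tag{5}
$$

In particular, $s_2$ is the residual disturbance, and the tracking layer does not depend on $d$.

### 3.2 The Bounds in Question

Given radii $R_s,R_a\ge0$, put $B_s=(R_s/\lambda_2)^{1/\nu_s}$ and $B_a=(R_a/C_2)^{1/\nu_a}$. The observer bounds are

$$
\begin{aligned}
\limsup\|s_2\|&\le R_s,& \limsup\|s_1\|_\infty&\le B_s,\\
\limsup\|\tilde q\|_\infty&\le B_s/\lambda_1,& \limsup\|\dot{\tilde q}\|_\infty&\le2B_s.
\end{aligned}\tag{6}
$$

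The estimated tracking bounds are

$$
\begin{aligned}
\limsup\|\sigma_2\|&\le R_a,& \limsup\|\sigma_1\|_\infty&\le B_a,\\
\limsup\|\hat e\|_\infty&\le B_a/C_1,& \limsup\|\dot{\hat e}\|_\infty&\le2B_a.
\end{aligned}\tag{7}
$$

The actual tracking bounds are

$$
\limsup\|e\|_\infty\le\frac{B_a}{C_1}+\frac{B_s}{\lambda_1},\qquad
\limsup\|\dot e\|_\infty\le2B_a+2B_s. \tag{8}
$$

Theorems 1 and 2 of Lee et al. (2026a) assert (6)–(8) with $R_s=\epsilon$ and $R_a=\delta$, for finite initial errors, under the following hypotheses.

- **(H1)** The disturbance $d$ is continuously differentiable, and $\|\dot d\|\le\Gamma_s<\infty$.
- **(H2)** For some finite constants $U_s^*$ and $U_a^*$ exceeding the forcing bounds of the two layers, $0<L(0)<U_s^*$, $0<K(0)<U_a^*$, $\|\dot v_s\|\le U_s^*$ and $\|\dot v_a\|\le U_a^*$.

The constants in (H2) may be enlarged freely. Hence (H2) says only that the initial gains are positive and that $\dot v_s$ and $\dot v_a$ are bounded.

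## 4. Boundedness and Stability Analysis

### Canonical form

By (3)–(5), each layer has the form

$$
\dot x=-\alpha x+z_1,\qquad
\dot z_1=-\beta\operatorname{sig}^\nu(z_1)+z_2,\qquad
\dot z_2=\xi-\frac{P+P^*}{\Delta}z_2, \tag{9}
$$

with the following identifications.

| Canonical | $x,\ z_1,\ z_2$ | $\alpha,\ \beta,\ \nu$ | $P,\ P^*,\ \Delta,\ \kappa$ | $\xi,\ \Gamma$ |
|---|---|---|---|---|
| SMDO | $\tilde q,\ s_1,\ s_2$ | $\lambda_1,\ \lambda_2,\ \nu_s$ | $L,\ L^*,\ \epsilon,\ \eta$ | $\dot d,\ \Gamma_s$ |
| ASMC | $\hat e,\ \sigma_1,\ \sigma_2$ | $C_1,\ C_2,\ \nu_a$ | $K,\ K^*,\ \delta,\ \gamma$ | $-\dot a_n,\ \Gamma_a$ |

Write $r=\|z_2\|$ and $w=(P+P^*)r/\Delta$, so that $w$ is the norm of the adaptive input rate. The gain law of (3) and (4), called the *original law*, and its *one-sided* variant are

$$
\dot P=\kappa(w-P)\qquad\text{and}\qquad\dot P=\kappa\max\{w-P,0\}. \tag{10}
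$$

Solutions are unique in forward time. Indeed, the $(z_2,P)$ equations are locally Lipschitz, each scalar $z_1$ equation has a nonincreasing right-hand side, and the $x$ equation is linear.

The only tool needed is a form of the comparison principle (cf. Khalil, 2002).

**Lemma 1 (Scalar comparison).** *Let $y$ be locally Lipschitz, let $c,p>0$ and $F\ge0$, and let $\limsup f\le F$. If, for large $t$, $\dot y\le f-cy^p$ almost everywhere on $\{y>0\}$, then $\limsup y\le(F/c)^{1/p}$.*

*Proof.* Fix $m>(F/c)^{1/p}$. For large $t$, $\dot y\le-(cm^p-F)/2<0$ almost everywhere on $\{y>m\}$. Hence $y$ reaches $(-\infty,m]$ and cannot leave it. ∎

**Lemma 2 (Canonical bounds).** *Let $P(0)>0$. Let $\xi$ be bounded and piecewise continuous, with $\|\xi(t)\|\le\Gamma$ for all large $t$. Under either law in (10), the solution exists for all $t\ge0$, $P$ stays positive, and the following hold.*

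*(a) $\limsup r\le\Delta\Gamma/P^*$.*

*(b) Under the one-sided law, also $\limsup r\le\Delta$.*

*(c) If $\limsup r\le R$ and $B=(R/\beta)^{1/\nu}$, then $\limsup\|z_1\|_\infty\le B$, $\limsup\|x\|_\infty\le B/\alpha$ and $\limsup\|\dot x\|_\infty\le2B$.*

*(d) $P$ and $w$ are bounded.*

*Proof.* While $P>0$ one has $\dot P\ge-\kappa P$, so $P$ stays positive. Taking norms in (9) gives, almost everywhere,

$$
\dot r\le\|\xi\|-w,\qquad
\frac{d}{dt}|z_{1,i}|\le r-\beta|z_{1,i}|^\nu,\qquad
\frac{d}{dt}|x_i|\le|z_{1,i}|-\alpha|x_i|. \tag{11}
$$

These inequalities and $\dot P\le\kappa(P+P^*)r/\Delta$ exclude finite escape.

(a) Apply Lemma 1 to the first inequality in (11), using $w\ge P^*r/\Delta$.

(b) The gain is nondecreasing. If it ever reaches $\Gamma$, then $w\ge(\Gamma+P^*)r/\Delta$ from that time on, and Lemma 1 gives $\limsup r\le\Delta\Gamma/(\Gamma+P^*)<\Delta$.

Otherwise $P<\Gamma$ forever. Since $\dot P\ge\kappa P^*$ on $\{r\ge\Delta\}$, that set has finite measure. For large $t$ one has $\dot r\le\Gamma$, so $r(t)\ge\Delta+\mu$ with $\mu>0$ forces $r\ge\Delta$ on $[t-\mu/\Gamma,t]$. This cannot happen for arbitrarily large $t$.

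(c) Apply Lemma 1 to the second and then the third inequality in (11), and use $\dot x=z_1-\alpha x$.

(d) Under the original law, $w$ cancels from the derivative of $y=P+\kappa r$:

$$
\dot y\le\kappa(\|\xi\|-P)=\kappa(\|\xi\|+\kappa r)-\kappa y. \tag{12}
$$

Lemma 1 and (a) bound $y$. (A similar combination is used by Liao et al., 2018.)

Under the one-sided law, only the first case of (b) needs attention. There $r\le\theta\Delta$ eventually, for some $\theta<1$, and then $\dot P=0$ whenever $P\ge P^*/(1-\theta)$. Thus $P$ is bounded under both laws, and so is $w$ by (a). ∎

**Theorem 1 (SMDO bounds).** *Assume (H1) and $L(0)>0$. Then $L$ and $\dot v_s$ are bounded, and (6) holds with*

$$
R_s=\epsilon\,\Gamma_s/L^*\quad\text{(original law)},\qquad
R_s=\epsilon\min\{1,\Gamma_s/L^*\}\quad\text{(one-sided law)}.
$$

*Proof.* Apply Lemma 2 with $\xi=\dot d$. ∎

**Theorem 2 (ASMC and actual tracking bounds).** *Assume $K(0)>0$. Then $K$ and $\dot v_a$ are bounded, and (7) holds with*

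$$
R_a=\delta\,\Gamma_a/K^*\quad\text{(original law)},\qquad
R_a=\delta\min\{1,\Gamma_a/K^*\}\quad\text{(one-sided law)}.
$$

*If the hypotheses of Theorem 1 also hold, then so does (8).*

*Proof.* Apply Lemma 2 with $\xi=-\dot a_n$, using (2). Adding (6) and (7) through $e=\tilde q+\hat e$ gives (8). ∎

**Corollary 1 (The asserted constants).** *Assume (H1) and $L(0),K(0)>0$. Suppose that each layer either satisfies its margin condition ($L^*\ge\Gamma_s$ for the SMDO, $K^*\ge\Gamma_a$ for the ASMC) or uses the one-sided law. Then (H2) holds automatically, and (6)–(8) hold with $R_s=\epsilon$ and $R_a=\delta$.*

This follows because the bounds increase with the radii. The ASMC margin condition involves only the known constants $n$ and $\rho$. The one-sided law removes the need to know $\Gamma_s$, at the cost of a gain that never relaxes.

## 5. Limits of the Original Gain Law

Throughout this section the original law is used, and $\mathbf i=(1,0,0)^\top$.

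### 5.1 A Counterexample for All Design Parameters

The construction prescribes the trajectory and solves for the disturbance. Long pauses between pulses keep the gain bounded, however large the pulses are.

**Theorem 3 (Failure of the asserted bounds).** *Fix any design parameters, any $L(0),K(0)>0$, and any $N>0$. Let $\tilde q(0)=\dot{\tilde q}(0)=0$. There is a bounded disturbance for which (H1) and (H2) hold and each of*

$$
\|s_2\|,\quad\|s_1\|_\infty,\quad\|\tilde q\|_\infty,\quad\|\dot{\tilde q}\|_\infty,\quad\|e\|_\infty,\quad\|\dot e\|_\infty
$$

*has upper limit greater than $N$.*

*Proof.* Let $b(t)=\exp(-1/(t(1-t)))$ on $(0,1)$ and $b=0$ elsewhere. Both $b$ and $b^{\nu_s}$ are smooth. For $A>0$ put $h=A\dot b+\lambda_2(Ab)^{\nu_s}$, and choose $T>1$ with $\int_0^1|h|<\epsilon T$. On $[kT,(k+1)T]$, $k=0,1,\dots$, define

$$
s_1(t)=(-1)^kA\,b(t-kT)\,\mathbf i,\qquad s_2(t)=(-1)^kh(t-kT)\,\mathbf i.
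$$

These functions are smooth and satisfy $s_2=\dot s_1+\lambda_2\operatorname{sig}^{\nu_s}(s_1)$.

With this $s_2$, the equation for $L$ in (3) is linear with $T$-periodic coefficients. Its multiplier over one period is

$$
\exp\left(\frac{\eta}{\epsilon}\int_0^1|h|-\eta T\right)<1.
$$

Hence $L=L_p+L_0$, where $L_p$ is $T$-periodic and $L_0$ decays exponentially. Define

$$
v_s(t)=v_s(0)-\frac1\epsilon\int_0^t(L+L^*)s_2\,d\tau,\qquad d=s_2-v_s,
$$

and let $\tilde q$ solve $\dot{\tilde q}=-\lambda_1\tilde q+s_1$ with $\tilde q(0)=0$. By (5) and uniqueness, these functions form the closed-loop solution for the disturbance $d$.

The functions $\dot v_s$ and $\dot d$ are continuous and bounded, and $\dot v_a$ is bounded by Theorem 2. Thus (H1) and (H2) hold. The disturbance itself is bounded, because $(L_p+L^*)s_2$ changes sign under a shift by $T$ and $L_0s_2$ is integrable.

It remains to bound the errors from below. At the times $kT+\frac12$,

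$$
\|s_1\|_\infty=Ab(\tfrac12),\qquad\|s_2\|=\lambda_2\big(Ab(\tfrac12)\big)^{\nu_s}.
$$

Next, put $c=\int_0^1\exp(-\lambda_1(1-\tau))\,b(\tau)\,d\tau>0$, which depends on neither $A$ nor $T$. Then

$$
\tilde q(kT+1)-\exp(-\lambda_1)\,\tilde q(kT)=(-1)^kcA\,\mathbf i.
$$

So $\|\tilde q\|_\infty\ge cA/2$ at one of the times $kT$ and $kT+1$. At both times $s_1=0$, so $\|\dot{\tilde q}\|_\infty\ge\lambda_1cA/2$ at the same instant.

Finally, the ultimate bounds on $\hat e$ and $\dot{\hat e}$ in Theorem 2 do not depend on $A$. Since $e=\tilde q+\hat e$, a sufficiently large $A$ proves the theorem. ∎

The constants $\Gamma_s$ and $U_s^*$ in this example depend on $A$, as the hypotheses allow. Prescribing $U_s^*$ in advance does not save the statement for all gains. Multiply $d,\tilde q,s_1,s_2,v_s,L,L^*,\epsilon$ by $\mu>0$ and $\lambda_2$ by $\mu^{1-\nu_s}$. This preserves the observer equations and scales the errors, the asserted observer bounds, $\Gamma_s$ and $U_s^*$ by the same factor $\mu$.

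Appendix A shows that the asserted bound on $\sigma_2$ also fails for some gains.

### 5.2 The Optimal Radius

For $\Gamma>0$, consider the response of the surface and the gain to a constant forcing, starting from rest:

$$
\dot X=\Gamma-W,\qquad\dot Q=\kappa(W-Q),\qquad W=\frac{(Q+P^*)X}{\Delta},\qquad X(0)=Q(0)=0. \tag{13}
$$

Let $[0,t_1)$ be the maximal interval on which $W<\Gamma$, and let $M=\sup_{[0,t_1)}X$. Thus $M$ is the first peak of $X$, or its limit if there is no peak. The overshoot estimate of Liao et al. (2018) for a different law rests on a similar worst-case response. Here the response is used as a phase-plane barrier and gives the exact constant.

**Theorem 4 (Worst-case radius).**

*(a) Under the hypotheses of Lemma 2, $\limsup r\le M\le\Delta\Gamma/P^*$.*

*(b) For every initial state with $P(0)>0$, some continuous $\xi$ with $\|\xi\|\le\Gamma$ gives $\limsup r=M$.*

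*(c) If $\Gamma>P^*+\sqrt{2\kappa P^*\Delta}$, then $M>\Delta$.*

*Proof.* On $(0,t_1)$ one has $\dot X>0$, so $X>0$, and the linear equation for $Q$ gives $Q>0$. The difference $D=W-Q$ satisfies

$$
\dot D=\kappa(X/\Delta-1)D+(Q+P^*)\dot X/\Delta,\qquad D(0)=0.
$$

The forcing term is positive, so $D>0$ and $\dot Q>0$ on $(0,t_1)$. Also $Q<W<\Gamma$ and $X<\Delta\Gamma/P^*$.

As $t\uparrow t_1$, therefore, $X\to M$ and $W$ converges. The limit of $W$ is $\Gamma$. This follows from maximality if $t_1<\infty$, and from the boundedness of $X$ if $t_1=\infty$.

(a) Fix $t_0\in(0,t_1)$. Define $g$ on $(0,\infty)$ by $g(Q(t))=X(t)$ for $0<t\le t_0$ and $g(p)=X(t_0)$ for $p\ge Q(t_0)$. It is nondecreasing and locally Lipschitz, with at most one corner, where $g'$ is set to $0$. Put $\omega(p)=(p+P^*)g(p)/\Delta$ and $F=\Gamma-W(t_0)$. Then

$$
\Gamma-\omega(p)-\kappa g'(p)\big(\omega(p)-p\big)\le F. \tag{14}
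$$

For $p<Q(t_0)$ the left side vanishes by (13). For $p\ge Q(t_0)$ it equals $\Gamma-\omega(p)\le F$.

Let $E=r-g(P)$, so that $w=\omega(P)+(P+P^*)E/\Delta$. The chain rule for $g(P)$ holds almost everywhere, since $g(P)$ is constant on $\{P=Q(t_0)\}$. For large $t$, almost everywhere on $\{E>0\}$, (11) and (14) give

$$
\dot E\le\Gamma-w-\kappa g'(P)(w-P)
\le F-\big(1+\kappa g'(P)\big)\frac{P+P^*}{\Delta}E
\le F-\frac{P^*}{\Delta}E.
$$

By Lemma 1, $\limsup r\le X(t_0)+\Delta F/P^*$. Now let $t_0\uparrow t_1$.

(b) When $\xi=0$, Lemma 2(a), (12) and Lemma 1 give $(z_2,P)\to(0,0)$. Choose $\tau_k\uparrow t_1$. On $[0,\tau_k]$, the pair $(X\mathbf i,Q)$ solves the $(z_2,P)$ equations from the origin with $\xi=\Gamma\mathbf i$.

Take a continuous pulse of norm at most $\Gamma$ that vanishes at both ends and is sufficiently close to $\Gamma\mathbf i$ in $L^1[0,\tau_k]$. By continuous dependence, this pulse drives every state sufficiently near the origin to a state with $r>X(\tau_k)-1/k$. Apply these pulses in succession, each preceded by a sufficiently long pause. Then $\limsup r\ge M$, and (a) gives equality.

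(c) Suppose $M\le\Delta$. On $[0,t_1)$ one then has $W\le Q+P^*$, hence $\dot Q\le\kappa P^*$ and $W\le P^*(1+\kappa t)$. Since $W\to\Gamma$, it follows that $t_1\ge t_*:=(\Gamma-P^*)/(\kappa P^*)$. Therefore

$$
M\ge\int_0^{t_*}(\Gamma-P^*-\kappa P^*t)\,dt=\frac{(\Gamma-P^*)^2}{2\kappa P^*}>\Delta,
$$

a contradiction. ∎

Let $M_s$ and $M_a$ be the values of $M$ for the two layers.

**Corollary 2 (Exact range of validity).** *Assume (H1) with $\Gamma_s>0$, and $L(0),K(0)>0$. Under the original law, (6)–(8) hold with $R_s=M_s$ and $R_a=M_a$. The four bounds (6) hold with $R_s=\epsilon$ for every disturbance of rate at most $\Gamma_s$ if and only if $M_s\le\epsilon$.*

*Proof.* Theorem 4(a) and Lemma 2(c) give the bounds and the sufficiency. For necessity, take $d(t)=d(0)+\int_0^t\xi$ with $\xi$ from Theorem 4(b). ∎

Optimality is claimed only for the radius of $s_2$. It is not claimed for the other constants in (6)–(8).

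## 6. Numerical Evaluation for the Published Parameters

The baseline case of Lee et al. (2026a) has $n=1.1068\times10^{-3}$, $\rho=1000$ and

$$
d=1.8\times10^{-4}\left(1-1.5\sin3nt,\ 0.5\sin2nt,\ \sin3nt\right)^\top,
$$

in SI units. Differentiation gives $\|\dot d\|\le5.5\times1.8\times10^{-4}\,n$. With exact surfaces and no cancellation residual, Theorems 1 and 2 give the following values.

| Layer | Forcing bound | Margin | Asserted radius | Proved radius |
|---|---|---|---|---|
| SMDO | $1.1\times10^{-6}$ | $0.01$ | $10^{-5}$ | $1.1\times10^{-9}$ |
| ASMC | $1.52\times10^{-6}$ | $0.1$ | $10^{-2}$ | $1.52\times10^{-7}$ |

Both margin conditions hold by a wide factor, so the asserted bounds are correct in this case. The fixed margins alone account for them.

The baseline observer has $\eta=0.01$, so $\sqrt{2\eta L^*\epsilon}<4.5\times10^{-5}$. The asserted observer bounds hold for every disturbance when $\Gamma_s\le0.01$, by Theorem 1. They fail for some disturbance when $\Gamma_s\ge0.01005$, by Theorem 4. For these gains, the margin condition of the short proof is within $0.5\%$ of being necessary.

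## 7. Conclusion

The disturbance-independent bounds of Lee et al. (2026a) do not hold for their gain law, because the gain can decay between disturbance pulses. For disturbances of bounded rate and exactly evaluated surfaces, one comparison lemma recovers all of those bounds when the margins dominate the forcing or the gains are prevented from decreasing. For the unmodified observer, the first peak of the step response (13) decides exactly when the asserted bounds hold for a given rate class.

## Appendix A. Failure of the Asserted ASMC Radius

**Proposition A.1.** *Use the original law, with $\gamma\le n/4$, $K^*\le n^3\rho/200$ and $\delta\le n^2\rho/500$. Then every solution with $K(0)>0$ has $\limsup\|\sigma_2\|>\delta$.*

*Proof.* Put $c=n^3\rho$, and suppose that $\limsup r\le\delta$. For $t>t_f$,

$$
\xi=c\left(\tfrac12\cos\vartheta,\ -\sin\vartheta,\ \cos\vartheta\right)^\top,\qquad
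\|\xi\|\le\frac{c}{16}(17+\cos2\vartheta).
$$

Compare (12) with the corresponding linear equation. A first-order filter of rate $\gamma$ multiplies the amplitude at frequency $2n$ by at most $\gamma/(2n)\le1/8$. Hence

$$
\limsup w\le K^*+\limsup K\le K^*+\frac{c}{16}\Big(17+\frac18\Big)+\gamma\delta<1.08\,c.
$$

Let $\mathbf j=(1,0,2)^\top/\sqrt5$. Whenever $\vartheta$ is within $0.2$ of a multiple of $2\pi$,

$$
\mathbf j^\top\xi=\tfrac{\sqrt5}{2}\,c\cos\vartheta\ge1.095\,c.
$$

Since $\mathbf j^\top\dot\sigma_2\ge\mathbf j^\top\xi-w$, the component $\mathbf j^\top\sigma_2$ increases over every sufficiently late interval of this kind by at least

$$
0.015\,c\cdot\frac{0.4}{n}=0.006\,n^2\rho\ge3\delta.
$$

This contradicts $\limsup r\le\delta$. ∎
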